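# Joint eigenvalue bounds and attainable spectra of shift-splitting preconditioned singular saddle-point matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the shift-splitting preconditioned saddle-point matrix whose leading block $A$ is symmetric positive definite of order $n$ and whose constraint block $B$ has rank $r$. After a Möbius change of variable, its nonzero eigenvalues split into $r$ pairs and $n-r$ single real values. Each pair obeys explicit inequalities involving lower and upper bounds for the eigenvalues of $A$ and the nonzero singular values of $B$. For $n\ge 2r$, these inequalities describe exactly which collections of nonzero eigenvalues, with multiplicities, can occur outside an explicit real interval. The threshold $2r$ cannot be lowered in general. If no lower bound is imposed on the nonzero singular values, the inequalities describe the whole spectrum in every dimension. The same splitting satisfies majorization inequalities involving all eigenvalues of $A$ and all singular values of $B$. For $r<n$, which covers every singular problem, we deduce the optimal form of the bounds of Shi, Shen and Yao (J. Inequal. Appl. 2016:256).

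**MSC:** 65F10; 15A42; 15A29

**Keywords:** singular saddle-point matrix; shift-splitting preconditioner; inverse eigenvalue problem; majorization

## 1 Introduction

Consider a linear system with coefficient matrix

$$
\mathcal A=\begin{bmatrix}A&B^T\\-B&0\end{bmatrix},\tag{1.1}
$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite and $B\in\mathbb R^{m\times n}$ has rank $r$, with $1\le r\le m\le n$. Such systems occur in incompressible flow and constrained optimization [1]. The matrix $\mathcal A$ is singular exactly when $r<m$. The shift-splitting preconditioner [2, 3] is, up to a scalar factor,

$$
\mathcal P_{SS}=\begin{bmatrix}\alpha I_n+A&B^T\\-B&\beta I_m\end{bmatrix},\qquad \alpha,\beta>0.\tag{1.2}
$$

Let $\eta_1\ge\dots\ge\eta_n$ be the eigenvalues of $A$, and let $\sigma_1\ge\dots\ge\sigma_r$ be the nonzero singular values of $B$. Suppose that

$$
a\le\frac{\eta_n}{\alpha}\le\frac{\eta_1}{\alpha}\le b,\qquad 
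c\le\frac{\sigma_r^2}{\alpha\beta}\le\frac{\sigma_1^2}{\alpha\beta}\le d,\tag{1.3}
$$

where $a>0$ and $c\ge0$. Shi, Shen and Yao [4] proved that every nonzero eigenvalue $\lambda$ of $\mathcal P_{SS}^{-1}\mathcal A$ satisfies $|\lambda-\frac12|<\frac12$ and

$$
\min\Big\{\frac a{1+a},\frac c{1+b+c}\Big\}\le\operatorname{Re}\lambda\le\frac{b+d}{1+b+d}.\tag{1.4}
$$

They also proved that every nonreal eigenvalue satisfies

$$
|\lambda-1|\le(1+a)^{-1/2}.\tag{1.5}
$$

Ren, Cao and Niu [5] likewise obtained an enclosure by two discs and an interval.

The preconditioned matrix is similar to a Möbius function of a scaled matrix of the form (1.1). Hence the estimates for nonsymmetric saddle-point matrices in [6–8] apply to it, as do the enclosures and variational principles for $J$-self-adjoint matrices in [9, 10]. Whether one given number can be an eigenvalue is a question about a sum of two normal matrices, a problem treated in general by Wielandt [11]. These results locate eigenvalues one at a time.

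In this paper we ask which eigenvalues can occur *together*. We prove the following results.

* The scaled eigenvalues split into $r$ pairs and $n-r$ single values. Each pair obeys explicit conditions in $a,b,c,d$. The same splitting obeys majorization inequalities in all the $\eta_i$ and $\sigma_i$ (Theorem 2.1).
* If $n\ge2r$, any $r$ pairs obeying the conditions in $a,b,c,d$ occur simultaneously. This characterizes the nonzero spectrum outside $[\frac a{1+a},\frac b{1+b}]$. If $c=0$, the whole spectrum is characterized for all $n$ and $r$ (Theorems 2.2 and 2.3).
* For $c>0$ and $r<n$, we obtain the exact inclusion region and the best constants in (1.4). In all cases, the disc (1.5) can be replaced by a nested sequence of strictly smaller discs, one for each conjugate pair (Theorems 2.4 and 2.5).

Section 2 contains these results and their proofs. Section 3 illustrates them, and Section 4 concludes.

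## 2 Joint eigenvalue bounds of the preconditioned matrix $\mathcal P_{SS}^{-1}\mathcal A$

We begin with notation. For a Hermitian matrix $X$, we write $X\succ0$ or $X\succeq0$ if it is positive definite or semidefinite. Its eigenvalues are $\mu_1(X)\ge\mu_2(X)\ge\cdots$, and $\operatorname{neg}X$ is the number of negative ones. Eigenvalues and roots are counted with algebraic multiplicity.

Fix $\alpha,\beta,n,m,r$ and numbers $0<a\le b$, $0\le c\le d$ with $d>0$. Let $\mathcal C$ be the class of all pairs $(A,B)$ as in (1.1) that satisfy (1.3). For such a pair, choose an orthogonal $U$ with $U^TB=\begin{bmatrix}\tilde B\\0\end{bmatrix}$ and $\tilde B\in\mathbb R^{r\times n}$. Put

$$
H=\frac A\alpha,\qquad G=\frac{\tilde B}{\sqrt{\alpha\beta}},\qquad
M=\begin{bmatrix}H&G^T\\-G&0\end{bmatrix},\qquad \chi(z)=\det(zI-M),\qquad \varphi(z)=\frac z{1+z}.
$$

The eigenvalues of $H$ lie in $[a,b]$, and those of $GG^T$ lie in $[c,d]$. The first lemma is a standard reduction; compare [4].

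**Lemma 2.1** *Let $(A,B)\in\mathcal C$. Then $\chi(0)\neq0$, and the spectrum of $\mathcal P_{SS}^{-1}\mathcal A$ consists of $m-r$ zeros and the numbers $\varphi(z)$, where $z$ runs through the $n+r$ roots of $\chi$. Moreover,*

$$
\det(z^2I-zH+G^TG)=z^{n-r}\chi(z).\tag{2.1}
$$

*Proof* Let $S=\operatorname{diag}(\alpha^{-1/2}I_n,\beta^{-1/2}U)$. Then $S^T\mathcal AS=M\oplus0$ and $S^T\mathcal P_{SS}S=(I+M)\oplus I$. The matrix $I+M$ is invertible because its symmetric part is positive definite. Thus $\mathcal P_{SS}^{-1}\mathcal A$ is similar to $\varphi(M)\oplus0$. Schur complements give $\det M=\det H\det(GH^{-1}G^T)>0$ and (2.1). □

We next study the polynomial in (2.1), allowing complex coefficients. Let

$$
Q(z)=z^2I-zH+K,\qquad H\succ0,\quad K\succeq0,
$$

and put $\nu(t)=\operatorname{neg}Q(t)$ for real $t$. The polynomial $\det Q$ is real, and its real roots are nonnegative. A *pairing* of $Q$ is a factorization

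$$
\det Q=q_1\cdots q_n,\qquad q_j(z)=z^2-h_jz+k_j,\quad h_j,k_j\in\mathbb R,
$$

such that

$$
\nu(t)=\#\{j:q_j(t)<0\}\qquad\text{whenever }t\in\mathbb R\text{ and }\det Q(t)\ne0.\tag{2.2}
$$

If $q_j$ has real roots $u_j\le v_j$, we call them its *left* and *right* roots.

Two factors *cross* if $u_i<u_j<v_i<v_j$. To *uncross* them is to replace their root pairs by $(u_i,v_j)$ and $(u_j,v_i)$. This preserves the left roots, the right roots and the count in (2.2). The two new values of $h$ lie between the old ones and have the same sum. The two new values of $k$ lie between the old ones and have the same product. Consequently:

**(U)** For each $p$, uncrossing does not increase the largest sum of $p$ of the $h_j$, and does not decrease the smallest such sum. The same holds for products of $p$ of the $k_j$.

Each uncrossing lowers $\sum h_j^2$ by $2(u_j-u_i)(v_j-v_i)>0$. Repeated uncrossing therefore ends with a factorization without crossings.

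If the left and right roots are prescribed and all distinct, there is at most one way to match them without crossings. Indeed, the smallest right root must be matched with the nearest left root below it. Remove these two and repeat.

Condition (2.2) expresses the sign characteristic of $Q$ [12]. For diagonal polynomials isospectral to a given one, see [13]; for counting real eigenvalues by inertia, see [14]. If $Q$ has no real eigenvalues, the next lemma follows from a factorization $Q(z)=(zI-T^*)(zI-T)$ and the inequalities of Fan and Weyl. The work lies in the real eigenvalues. Our induction adapts a classical proof of Lidskii's theorem by compression and complementation [15, Chapter III]. Compressions of hyperbolic quadratic polynomials were studied in [16].

**Lemma 2.2** *Let $H\succ0$ and $K\succeq0$ be Hermitian of order $n$. Then $Q$ has a pairing without crossings such that, for every $J\subset\{1,\dots,n\}$ with $|J|=p$,*

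$$
\sum_{j\in J}h_j\le\sum_{i=1}^p\mu_i(H),\qquad
\prod_{j\in J}k_j\le\prod_{i=1}^p\mu_i(K).\tag{2.3}
$$

*Both relations are equalities for $p=n$.*

*Proof* The equalities follow by comparing coefficients. By (U), it suffices to find any pairing satisfying (2.3). We use induction on $n$; the case $n=1$ is trivial.

*Step 1: reduction to simple roots.* The existence of such a pairing passes to limits of $(H,K)$. The roots stay bounded, so the factors converge along a subsequence. At a real point that is not a root of the limiting determinant, both sides of (2.2) are eventually equal to their limiting values.

The discriminant of $\det Q$ is a polynomial in the real and imaginary parts of the entries of $H$ and $K$. Diagonal examples show that it is not identically zero. We may therefore assume that $K\succ0$ and that all roots of $\det Q$ are simple.

At a real root $t$, the kernel of $Q(t)$ is spanned by one unit vector $x$. One eigenvalue of $Q$ passes through zero there, with derivative $x^*Q'(t)x\ne0$. So $\nu$ falls by one if this derivative is positive and rises by one otherwise. Also, $\nu\ge0$, and $\nu=0$ near $\pm\infty$.

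Moving from left to right, match each fall with the latest unmatched rise. Match the nonreal roots with their conjugates. This gives a pairing without crossings. We number it so that either $q_n$ has nonreal roots or $[u_n,v_n]$ contains no other root.

Let the *weights* $w_j$ and the numbers $\omega_i$ be either $h_j$ and $\mu_i(H)$, or $\log k_j$ and $\log\mu_i(K)$. In both cases $\sum w_j=\sum\omega_i$, and the weight of a factor with positive roots increases with each root. We shall prove that

$$
\sum_{i=n-p+1}^n\omega_i\le\sum_{j\in J}w_j\le\sum_{i=1}^p\omega_i
\qquad\text{for }J\subset\{1,\dots,n-1\},\ |J|=p.\tag{2.4}
$$

This implies (2.3): if $n\in J$, apply the lower bound to the complement of $J$.

*Step 2: a compression.* Let $R$ be the set of $j<n$ for which $q_j$ has real roots. Put $z_j=v_j$ for $j\in R$. For the other $j<n$, let $z_j$ be the root of $q_j$ in the upper half-plane. Choose $x_j\neq0$ with $Q(z_j)x_j=0$. Let $X\in\mathbb C^{n\times(n-1)}$ have orthonormal columns and a range containing $x_1,\dots,x_{n-1}$.

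By induction, $\tilde Q=X^*QX$ has a pairing $\tilde q_1,\dots,\tilde q_{n-1}$ satisfying the lemma. By Cauchy interlacing and the equality of the total sums, every sum of $p$ of its weights lies between the two bounds in (2.4). Each $z_j$ is a root of $\det\tilde Q$. The function $\tilde\nu=\operatorname{neg}\tilde Q$ satisfies $\tilde\nu\le\nu$.

We claim that each $v_j$ with $j\in R$ is the right root of some $\tilde q_i$. Otherwise, (2.2) shows that $\tilde\nu$ rises at $v_j$ by the full multiplicity $g$ of this root of $\det\tilde Q$. However, $x_j^*Q'(v_j)x_j>0$. Hence, for $t$ slightly larger than $v_j$, the matrix $\tilde Q(t)$ is positive definite on the span of $X^*x_j$ and the positive spectral subspace of $\tilde Q(v_j)$. The negative eigenvalues of $\tilde Q(v_j)$ stay negative on both sides of $v_j$. The rise is thus at most $\dim\ker\tilde Q(v_j)-1\le g-1$, a contradiction.

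The $n-1$ numbers $z_j$ are distinct, so they account for all the factors of $\det\tilde Q$. After renumbering,

$$
\tilde q_j=q_j\quad(j\notin R),\qquad
\tilde q_j(z)=(z-\tilde u_j)(z-v_j),\quad 0<\tilde u_j\le v_j\quad(j\in R).
$$

*Step 3: the upper bound.* From $\tilde\nu\le\nu$ and (2.2) we obtain

$$
\#\{j\in R:\tilde u_j<t\}\le\#\{j\in R:u_j<t\},\tag{2.5}
$$

except possibly at finitely many $t$ and, if $q_n$ has real roots, on $[u_n,v_n]$. The right side is constant in a neighborhood of that interval, and the left side is nondecreasing. So (2.5) holds on the interval too.

It follows that there is a permutation $\tau$ of $R$ with $u_{\tau(j)}\le\tilde u_j\le v_j$. Replace each $\tilde u_j$ by $u_{\tau(j)}$; no weight increases. Now uncross. By the uniqueness of the matching without crossings, the result is $q_1,\dots,q_{n-1}$. Property (U) gives the upper bound in (2.4).

*Step 4: the lower bound.* Repeat Steps 2 and 3 with $z_j=u_j$ for $j\in R$, exchanging left and right. The compressed factors with real roots are now $(z-u_j)(z-\tilde v_j)$, and (2.5) becomes

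$$
\#\{j\in R:\tilde v_j>t\}\le\#\{j\in R:v_j>t\}.
$$

Thus $u_j\le\tilde v_j\le v_{\tau(j)}$ for some permutation $\tau$. Replacing $\tilde v_j$ by $v_{\tau(j)}$ decreases no weight. Uncrossing again gives $q_1,\dots,q_{n-1}$, and (U) gives the lower bound in (2.4). □

Lemma 2.2 gives no lower bound in terms of $\sigma_r$, because $G^TG$ is singular when $r<n$. That information enters through the following definition. For a real quadratic $q(z)=z^2-hz+k$, write

$$
e(q)=k+(h-a)(b-h).
$$

We call $q$ *admissible* if

* **(A1)** $a\le h\le b$ and $0<k\le d$;
* **(A2)** $e(q)\ge c$;
* **(A3)** every real root $t<a$ of $q$ satisfies $t(b-t)\ge c$.

If $k\ge c$, then (A1) implies the other two conditions. If $q$ has real roots $t,t'$, expansion gives

$$
t(b-t)=e(q)+(b-h)(a-t').\tag{2.6}
$$

In particular, for a double root, (A3) follows from (A1) and (A2).

**Theorem 2.1** *Let $(A,B)\in\mathcal C$. The nonzero eigenvalues of $\mathcal P_{SS}^{-1}\mathcal A$ are the images under $\varphi$ of the roots of $\chi$, and there is a factorization*

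$$
\chi(z)=\prod_{j=1}^r(z^2-h_jz+k_j)\prod_{j=r+1}^n(z-h_j)\tag{2.7}
$$

*with the following properties.*

1. *The $r$ quadratic factors are admissible, and $h_{r+1},\dots,h_n\in[a,b]$.*
2. *For every $J\subset\{1,\dots,n\}$ with $|J|=p$,*
$$
\frac1\alpha\sum_{i=n-p+1}^n\eta_i\le\sum_{j\in J}h_j\le\frac1\alpha\sum_{i=1}^p\eta_i.
$$
3. *For every $J\subset\{1,\dots,r\}$ with $|J|=p$,*
$$
\prod_{j\in J}k_j\le\prod_{i=1}^p\frac{\sigma_i^2}{\alpha\beta}.
$$

*Proof* Assume first that $\chi$ has simple roots and that $\chi(a)\ne0$. Apply Lemma 2.2 with $K=G^TG$. Part 2 follows by taking complements, and it gives $h_j\in[a,b]$. In particular, no factor equals $z^2$. By (2.1), exactly $n-r$ factors have the form $z(z-h_j)$. We list them last. The other factors have $k_j>0$. This proves (2.7), part 3 and (A1).

An eigenvector of $M$ with components $x,y$ and eigenvalue $z$ satisfies

$$
G^*y=(zI-H)x,\qquad Gx=-zy.\tag{2.8}
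$$

If $z=t<a$ is real, then $y\ne0$ and

$$
t\|y\|^2=y^*G(H-tI)^{-1}G^*y\ge\frac{c}{b-t}\|y\|^2.
$$

This proves (A3).

It remains to prove (A2) for each quadratic factor $q(z)=z^2-hz+k$ in (2.7). Put

$$
\psi(t)=(t-a)(t-b),\qquad D=(-\psi(H))^{1/2}.
$$

*Case 1: $q$ has a nonreal root $z$.* In (2.8) we have $x\neq0$, and we take $\|x\|=1$. Since $z$ is a root of the real quadratic $x^*Q(\cdot)x$, we have $h=x^*Hx$ and $k=\|Gx\|^2$. As $k=|z|^2$, it follows that $\|y\|=1$. Therefore

$$
c\le\|G^*y\|^2=k+x^*H^2x-h^2=e(q)-\|Dx\|^2\le e(q).\tag{2.9}
$$

The last step is the variance bound of Bhatia and Davis [17].

*Case 2: $q$ has real roots $u<a<v$.* By (2.6) and (A3), we have $e(q)\ge u(b-u)\ge c$.

*Case 3: the roots $u<v$ of $q$ lie both in $(0,a)$ or both in $(a,b)$.* This is the only remaining case, since real roots are positive and their sum is at most $b$. Define

$$
F(t)=tI_r+G(tI-H)^{-1}G^T,\qquad
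N(t)=\begin{bmatrix}tI-H&DG^T\\GD&t\psi(t)I_r+G\big(H+(t-a-b)I\big)G^T\end{bmatrix}.
$$

Let $t>0$ be an eigenvalue of neither $H$ nor $M$, so that $F(t)$ is nonsingular. We have

$$
\psi(t)I-\psi(H)=(tI-H)\big(H+(t-a-b)I\big).
$$

Hence the Schur complement of $tI-H$ in $N(t)$ is $\psi(t)F(t)$. The two Schur complements of $\begin{bmatrix}tI-H&G^T\\G&-tI_r\end{bmatrix}$ are $-F(t)$ and $Q(t)/t$. Thus

$$
\operatorname{neg}(tI-H)+\operatorname{neg}(-F(t))=r+\nu(t).
$$

Combining these facts gives

$$
\operatorname{neg}N(t)=\begin{cases}2n-\nu(t),&0<t<a,\\ r+\nu(t),&a<t<b.\end{cases}\tag{2.10}
$$

The pairing has no crossings, so each of its other factors has the same sign at $u$ as at $v$. By (2.2), $\nu$ takes the same two consecutive values near $u$ as it does near $v$. By (2.10), there are $u'$ and $v'$ arbitrarily close to $u$ and $v$ with

$$
\operatorname{neg}N(v')=\operatorname{neg}N(u')+1.\tag{2.11}
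$$

On the other hand,

$$
\frac{v\psi(v)-u\psi(u)}{v-u}=h^2-k-(a+b)h+ab=-e(q),
$$

and therefore

$$
N(v)-N(u)=(v-u)\begin{bmatrix}I_n&0\\0&GG^T-e(q)I_r\end{bmatrix}.
$$

If $e(q)<c$, this matrix is positive definite. So is $N(v')-N(u')$ for $u',v'$ close enough to $u,v$. This contradicts (2.11) and proves (A2).

Finally, let $(A,B)$ be arbitrary. The discriminant of $\chi$ is a nonzero polynomial in the entries of $H$ and $G$, as direct sums of blocks of orders one and two show. We can thus approximate $(H,G)$ by real pairs for which $\chi$ has simple roots. Choose valid bounds for these pairs that converge to $a,b,c,d$, with the first bound never a root.

Along a subsequence the factors in (2.7) converge. Parts 2 and 3, (A1) and (A2) pass to the limit, with $k_j>0$ because $\chi(0)\ne0$. A simple real root of a limiting quadratic is a limit of real roots, so it satisfies (A3). A double root satisfies (A3) by (2.6). □

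The next theorem shows that the admissibility conditions are complete when $n$ is large enough.

**Theorem 2.2** *The following statements hold for the class $\mathcal C$.*

1. *Let $q_1,\dots,q_r$ be admissible, and let $s$ of them have constant term less than $c$. Assume that $n\ge r+s$. Then some $(A,B)\in\mathcal C$ has*
$$
\chi(z)=q_1(z)\cdots q_r(z)\prod_{i=1}^{n-r}(z-\theta_i),\qquad\theta_i\in[a,b].
$$
*Moreover, $n-r-s$ of the $\theta_i$ can be prescribed arbitrarily in $[a,b]$.*
2. *Let $(A,B)\in\mathcal C$. Suppose that $\chi$ is divisible by a product of $s$ real quadratics $q=z^2-hz+k$, each with nonreal roots and with $k<c=e(q)$. Then $n\ge r+s$.*

*Proof* (1) We build $H$ and $G$ as direct sums. For an admissible $q=z^2-hz+k$ with $k\ge c$, take the blocks $[h]$ and $[\sqrt k]$.

Suppose that $k<c$. Then (A2) gives $a<h<b$. If $q(a)\ge0$, put $\xi=a$. Otherwise $q$ has roots $u<a<v$, and we put $\xi=v$. In both cases

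$$
a\le\xi<h,\qquad q(\xi)\ge0,\qquad (h-\xi)(b-h)\ge c-k.
$$

In the first case the last inequality is (A2). In the second it follows from (A3), because $(h-v)(b-h)=u(b-u)-k$. Hence

$$
\zeta=h+\frac{c-k}{h-\xi}\in(h,b],\qquad q(\zeta)=\zeta(\zeta-h)+k>0.
$$

Take the blocks $\operatorname{diag}(\xi,\zeta)$ and $[\sqrt{\gamma_1}\ \ \sqrt{\gamma_2}]$, where

$$
\gamma_1=\frac{\zeta-h}{\zeta-\xi}\,q(\xi),\qquad \gamma_2=\frac{h-\xi}{\zeta-\xi}\,q(\zeta).
$$

The squared singular value of this row is

$$
\gamma_1+\gamma_2=q(h)+(h-\xi)(\zeta-h)=c.
$$

The corresponding block of $M$ has characteristic polynomial

$$
z(z-\xi)(z-\zeta)+\gamma_1(z-\zeta)+\gamma_2(z-\xi)=q(z)(z-\theta),\qquad\theta=\xi+\zeta-h\in(\xi,\zeta).
$$

Indeed, both sides are monic cubics with the same coefficient of $z^2$, and they agree at $\xi$ and $\zeta$.

These blocks use $r$ rows and $r+s$ columns of $G$. Add the prescribed $\theta_i$ to the diagonal of $H$, with zero columns in $G$. Then take $A=\alpha H$ and $B=\sqrt{\alpha\beta}\begin{bmatrix}G\\0\end{bmatrix}$.

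(2) We allow complex $H=H^*$ and $G$; relations (2.8) and (2.9) remain valid. Let $z$ be a root of one of the given quadratics. Equality holds throughout (2.9), so

$$
GG^*y=cy,\qquad\psi(H)x=0,\qquad\|(H-hI)x\|^2=c-k>0.
$$

Thus $\mathcal X=\operatorname{span}\{x,Hx\}$ is two-dimensional and invariant under $H$. By (2.8), it is also spanned by $x$ and $G^*y$, and $G$ maps it into $\mathbb Cy$. Hence $\mathcal X\oplus\mathbb Cy$ reduces $M$.

The restriction of $M$ to this subspace has a real characteristic polynomial of degree three. Its roots are $z$, $\bar z$ and a real number. The complementary restriction has the same block form and obeys the same bounds, with $(n,r)$ replaced by $(n-2,r-1)$. After $s$ such steps, the remaining constraint block has size $(r-s)\times(n-2s)$ and full row rank. So $n-2s\ge r-s$. □

Together, Theorems 2.1 and 2.2 give two exact descriptions of the attainable spectra.

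**Theorem 2.3** *The following statements hold for the class $\mathcal C$.*

1. *Assume that $n\ge2r$. A multiset is the multiset of nonzero eigenvalues of $\mathcal P_{SS}^{-1}\mathcal A$ outside $[\varphi(a),\varphi(b)]$, for some $(A,B)\in\mathcal C$, if and only if it is the image under $\varphi$ of the roots outside $[a,b]$ of a product of $r$ admissible quadratics.*
2. *Assume that $c=0$. Let $Z$ be a multiset of $n+r$ numbers, consisting of $\ell$ nonreal conjugate pairs and real numbers $t_1\le\dots\le t_{n+r-2\ell}$. Put $p=r-\ell$. Then $\varphi(Z)$ is the multiset of all nonzero eigenvalues of $\mathcal P_{SS}^{-1}\mathcal A$, for some $(A,B)\in\mathcal C$, if and only if $p\ge0$, all $t_i$ are positive, and*
$$
\begin{aligned}
&a\le2\operatorname{Re}z\le b,\quad |z|^2\le d&&\text{for nonreal }z\in Z,\\
&a\le t_i+t_{2p+1-i}\le b,\quad t_it_{2p+1-i}\le d&&\text{for }1\le i\le p,\\
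&a\le t_i\le b&&\text{for }i>2p.
\end{aligned}
$$

*Proof* Part 1 follows from Theorem 2.1 and Theorem 2.2(1), since $s\le r$.

In part 2, admissibility reduces to (A1). Sufficiency follows from Theorem 2.2(1) with $s=0$.

For necessity, take (2.7) and pair the root of each linear factor with an added zero. All real roots now lie in pairs with sum in $[a,b]$ and product at most $d$. Let $0\le x_1\le x_2\le x_3\le x_4$. If any division of these four numbers into two pairs has this property, so does $(x_1,x_4),(x_2,x_3)$. We may therefore pair the smallest number with the largest, remove them, and continue. The $n-r$ zeros are then paired with the $t_i$ for $i>2p$, and $t_i$ is paired with $t_{2p+1-i}$ for $i\le p$. □

We now return to single eigenvalues and determine the optimal form of (1.4). Define

$$
\begin{aligned}
\mathcal R={}&[a,b]\ \cup\ \{t\in(0,a):\ t(a-t)\le d,\ \ t(b-t)\ge c\}\\
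&\cup\ \{z\notin\mathbb R:\ a\le2\operatorname{Re}z\le b,\ \ c-(2\operatorname{Re}z-a)(b-2\operatorname{Re}z)\le|z|^2\le d\}
\end{aligned}
$$

and

$$
\rho(h,k)=\frac{h+2k}{2(1+h+k)},\qquad \kappa(h)=\max\Big\{\frac{h^2}4,\ c-(h-a)(b-h)\Big\}.
$$

Let $t_*=\min\{a,\frac12(b-\sqrt{b^2-4c})\}$ if $b^2\ge4c$, and let $t_*=a$ otherwise.

**Theorem 2.4** *Assume that $c>0$ and $r<n$. As $(A,B)$ ranges over $\mathcal C$, the nonzero eigenvalues $\lambda$ of $\mathcal P_{SS}^{-1}\mathcal A$ fill exactly the set $\varphi(\mathcal R)$. They satisfy*

$$
\min\Big\{\varphi(t_*),\ \min_{a\le h\le b,\ h^2\le4d}\rho(h,\kappa(h))\Big\}
\le\operatorname{Re}\lambda\le
\max\{\varphi(b),\rho(a,d),\rho(b,d)\},\tag{2.12}
$$

*where a minimum over an empty set is omitted. Both bounds are attained in $\mathcal C$.*

*Proof* The nonreal points of $\mathcal R$ are exactly the nonreal roots of admissible quadratics. A real root $t<a$ of an admissible quadratic is positive and satisfies (A3) and $t(a-t)\le t(h-t)=k\le d$. By Theorem 2.1, every root of $\chi$ lies in $\mathcal R$.

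Conversely, let $t\in\mathcal R\cap(0,a)$. By continuity, some $h\in[a,b]$ has $t(h-t)\in[c,d]$. Thus every point of $\mathcal R\setminus[a,b]$ is a root of an admissible quadratic. Any one admissible quadratic can be realized: add $r-1$ copies of $z^2-az+c$ and apply Theorem 2.2(1) with $s\le1$. A point of $[a,b]$ can be realized as $\theta_1$, with $s=0$.

The smallest and largest real points of $\mathcal R$ are $t_*$ and $b$. The mean of $\varphi$ over the two roots of $z^2-hz+k$ is $\rho(h,k)$. For nonreal roots this mean equals $\operatorname{Re}\lambda$, and $\kappa(h)\le k\le d$. The function $\rho$ increases with $k$ and is monotone in $h$ for fixed $k$. This proves (2.12).

For each $h$ in the inner minimum, $z^2-hz+\kappa(h)$ has nonreal roots or a double root, and it is admissible. So the lower bound is attained. The quadratics $z^2-az+d$ and $z^2-bz+d$ are admissible too. Each has a root at which $\operatorname{Re}\varphi$ is at least the corresponding value of $\rho$. So the upper bound is attained. □

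The majorization in Theorem 2.1 also shows that only a few nonreal eigenvalues can be far from $1$ when $A$ has only a few small eigenvalues.

**Theorem 2.5** *Let $(A,B)\in\mathcal C$. Let $\lambda_1,\dots,\lambda_\ell$ be the eigenvalues of $\mathcal P_{SS}^{-1}\mathcal A$ with positive imaginary part, in order of nonincreasing distance from $1$. Let $\bar\eta_p$ be the mean of the $p$ smallest eigenvalues of $A$. Then*

$$
|\lambda_p-1|<\frac{2\alpha}{2\alpha+\bar\eta_p},\qquad p=1,\dots,\ell.\tag{2.13}
$$

*Proof* Number the factors in (2.7) so that $\lambda_j=\varphi(z_j)$ with $2\operatorname{Re}z_j=h_j$. By Theorem 2.1(2), some $j\le p$ has $h_j\ge\bar\eta_p/\alpha$. For this $j$,

$$
|\lambda_p-1|\le|\lambda_j-1|=\frac1{|1+z_j|}<\frac1{1+h_j/2}\le\frac{2\alpha}{2\alpha+\bar\eta_p}.\qquad\square
$$

**Remark 2.1** We compare these results with those of [4].

1. Every singular problem has $r<m\le n$, so Theorem 2.4 covers the setting of [4]. The upper bound in (2.12) is always strictly smaller than that in (1.4), since $\varphi(b)<\varphi(b+d)$ and $\rho(h,d)<\varphi(h+d)$. The lower bound is attained, so it is at least the one in (1.4).
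2. Every disc in (2.13) is strictly smaller than (1.5), since $\bar\eta_p\ge\alpha a$ and $(1+a/2)^2>1+a$.
3. For $r\ge3$, Theorem 2.4 remains sharp if $a,b,c,d$ must equal the extreme values in (1.3). In its proof, take $z^2-az+c$ and $z^2-bz+d$ as two of the added quadratics.

## 3 Examples

The following examples are computed by hand. In the first two, $\alpha=\beta=1$ and $r<n$.

**Table 1 Bounds for the real parts of the nonzero eigenvalues**

| $(a,b,c,d)$ | The bound (1.4) | The attained bound (2.12) |
|---|---|---|
| $(1,5,7,7)$ | $[1/2,\ 12/13]$ | $[1/2,\ 5/6]$ |
| $(4,6,5,5)$ | $[5/12,\ 11/12]$ | $[1/2,\ 6/7]$ |

**Example 3.1** Let $(a,b,c,d)=(1,5,7,7)$. The quadratic $q(z)=z^2-3z+3$ is admissible, has nonreal roots, and satisfies $k<c=e(q)$. The construction in Theorem 2.2 gives

$$
A=\begin{bmatrix}1&0\\0&5\end{bmatrix},\qquad
B=\begin{bmatrix}\sqrt{1/2}&\sqrt{13/2}\\0&0\end{bmatrix},\qquad
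\chi(z)=(z^2-3z+3)(z-3).
$$

The preconditioned matrix has the eigenvalues $0$, $3/4$ and $(9\pm\mathrm i\sqrt3)/14$. For general $r$, Theorem 2.2 shows that this conjugate pair can occur with multiplicity $r$ if and only if $n\ge2r$. Hence the threshold in Theorem 2.3(1) cannot be lowered for any $r$.

**Example 3.2** Let $(a,b,c,d)=(4,6,5,5)$. Then $\mathcal R\cap\mathbb R=[1,6]$, so every point of $[1/2,6/7]$ is a possible eigenvalue. Nonreal eigenvalues such as $\varphi(2+\mathrm i)$ are possible as well. These possibilities are not independent. If $(z-1)(z-v)$ is admissible, then (A2) reads $(v-4)(5-v)\ge0$. By Theorem 2.1, if the eigenvalue $\varphi(1)=1/2$ has multiplicity $r$, all other nonzero eigenvalues are real and lie in $[4/5,6/7]$.

**Example 3.3** In the finite difference Stokes problem of [4, Example 3.1], the matrix $A$ consists of two copies of the five-point Laplacian on a $q\times q$ grid with mesh size $\delta=1/(q+1)$. Each copy has the eigenvalues

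$$
\frac4{\delta^2}\Big(\sin^2\frac{i\pi\delta}2+\sin^2\frac{j\pi\delta}2\Big)\ge4(i^2+j^2),\qquad1\le i,j\le q.
$$

Comparison with the area of a quarter disc shows that at most $\pi x/8$ eigenvalues of $A$ lie in $(0,x]$. Hence $\bar\eta_p\ge4(p+1)/\pi$, and Theorem 2.5 gives

$$
|\lambda_p-1|<\frac{\pi\alpha}{\pi\alpha+2(p+1)}.
$$

For every $\varepsilon>0$, fewer than $\pi\alpha/(2\varepsilon)$ nonreal conjugate pairs therefore satisfy $|\lambda-1|\ge\varepsilon$. This bound is independent of the mesh, of $B$ and of $\beta$.

## 4 Conclusion

For a symmetric positive definite leading block, the nonzero eigenvalues of the shift-splitting preconditioned matrix come from $r$ admissible quadratics and $n-r$ linear factors. Under (1.3), this describes exactly the nonzero spectrum outside $[\varphi(a),\varphi(b)]$ when $n\ge2r$, and the whole spectrum when $c=0$. For $c>0$ and $r<n$, it gives the exact inclusion region and attained bounds for the real parts.

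For $c>0$, we have not determined the joint position of all eigenvalues inside $[\varphi(a),\varphi(b)]$, or all attainable configurations when $n<2r$. When the full spectra of both blocks are prescribed, the inequalities of Theorem 2.1 are proved only to be necessary.
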